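\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Minimal Mattis Magnetization of the Spin-1 Hopfield Model under a Random Field}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Without frustration, the Mattis magnetization of the spin-1 Hopfield model under a Gaussian random field can rise continuously from zero. It is proved here, with no replica ansatz, that any positive frustration $a=p/N$ makes this impossible. For every temperature $T>0$, crystal field and random field width $\Delta\ge0$, each equilibrium overlap with a pattern is, in the thermodynamic limit, either zero or at least an explicit constant, of order $a^{1/4}$ for small $a$. For small $a$, uniformly on compact sets of parameters with $T,\Delta>0$, the bound on the largest overlap improves to order $a^{1/6}$, and to order $a^{1/10}$ in the tricritical region. Both improved exponents are attained. Near an ordinary critical point with $T,\Delta>0$, the position of the transition and the size of the jump are found exactly to leading order as $a\to0$.
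\end{abstract}

\maketitle

\section{Introduction}

Quenched disorder can change the order of a phase transition. The Hopfield model is a convenient setting for this question, because its frustration is tuned by a single number, the ratio $a=p/N$ of patterns to spins. At $a=0$ its Mattis (FE) phase is a ferromagnet in disguise, which orders continuously. For spin 1/2 and $a>0$, the replica theory of Amit, Gutfreund and Sompolinsky \cite{AGS} predicts instead a first order FE boundary, displaced by an amount of order $\sqrt a$ when $a$ is small.

A random field (RF) was added to the spin-1/2 model in Ref.~\cite{Ma}. Morais, Lazo, Zimmer, Krebs and Magalhaes \cite{Morais} then combined frustration, a Gaussian RF and the nonmagnetic state of a spin 1. They solved the one-step replica-symmetry-breaking equations numerically, assuming a single condensed pattern. In their Fig.~1, an FE boundary which is continuous at $a=0$ becomes first order when $a$ is raised, and the RF produces a direct transition between the FE and paramagnetic (PM) phases.

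On the rigorous side, the closest results concern spin 1/2 without RF. Bovier and Gayrard \cite{BG} established the FE phase when $\sqrt a$ is at most a small multiple of the squared Curie-Weiss magnetization. Recently, Barra and Durante \cite{BD} proved that the limiting free energy exists for all $a$, and Ali {\it et al.} \cite{Ali} obtained a Parisi formula for it. A jump of the magnetization at small $a$ is stated as an expectation in Ref.~\cite{Ali}, and a jump is seen in a numerical solution of the formula \cite{AF}. However, these works do not prove that a continuous onset is impossible throughout the phase diagram. Nor do they say how weak the discontinuity can be under an RF, or near the tricritical points of the spin-1 model.

The aim of this work is therefore to find how small a nonzero equilibrium magnetization can be. First, an explicit positive lower bound is proved for all $a>0$ and $T>0$. It requires no assumption on replica symmetry or on the number of condensed patterns, and it also covers the usual Hopfield model. Second, at low frustration, the RF is shown to strengthen the discontinuity from order $a^{1/4}$ to order $a^{1/6}$, or $a^{1/10}$ in the tricritical region. Examples show that these orders cannot be improved.

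Two known tools are used. The replacement of all but finitely many patterns by Gaussian ones follows Refs.~\cite{Ali,BD}. The fact that a weak spike in a Gaussian covariance cannot be detected \cite{OMH,PWBM} is then used to bound from below the free energy cost of an overlap. Both tools are proved here in the form needed.

Section II defines the model. Section III states and discusses the results, and Sec.~IV concludes. The proofs are given in Appendices A and B.

\section{Model}

The Hamiltonian is that of Ref.~\cite{Morais} with $J=1$,
\begin{equation}
H=-\frac1{2N}\sum_{i\ne j}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j+D\sum_iS_i^2-\sum_ih_iS_i ,
\end{equation}
where $S_i\in\{0,\pm1\}$ and $p=\lfloor aN\rfloor$. The $\xi_i^\mu$ are uniform random signs, and the $h_i$ are centered Gaussians of variance $\Delta^2$. All of them are independent, and $\E$ is the average over them. Throughout, $\beta=1/T<\infty$, $h$ has the law of $h_i$, and $z$ is a standard Gaussian. The overlaps and the Mattis magnetization are
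\begin{equation}
m_\mu=\frac1N\sum_i\xi_i^\mu S_i,\qquad M=\max_\mu|m_\mu| .
\end{equation}
An event is called {\it negligible} if its disorder-averaged Gibbs probability tends to zero as $N\to\infty$ at fixed $(a,T,D,\Delta)$.

Let $d=D+a/2$. Up to a term bounded by $1/2$, which does not affect negligibility and is dropped,
\begin{equation}
H=-\frac N2|m|^2+d\sum_iS_i^2-\sum_ih_iS_i .
\end{equation}
The single-site function and the Landau function of the unfrustrated model with crystal field $d$ are
\begin{align}
\psi(y)&=T\ln\left(1+2e^{-\beta d}\cosh\beta y\right),\\
f(y)&=\frac{y^2}2-\E\psi(h+y)=f(0)-\frac\tau2y^2+\frac u4y^4+\frac v6y^6+O(y^8).
\end{align}
Thus $\tau=\E\psi''(h)-1$ and $u=-\E\psi^{(4)}(h)/6$. Ordinary critical points have $\tau=0$ and $u>0$, and tricritical points have $\tau=u=0$. The Edwards-Anderson parameter induced by the RF alone is $q=\E\psi'(h)^2$. The $k$th derivative of $\psi$ is $\beta^{k-1}$ times the $k$th cumulant of one spin, so it is bounded for every $k\ge1$. In particular, $|\psi'|\le1$ and $0\le\psi''\le\beta$.

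The Hubbard-Stratonovich variable $x\in\mathbb R^p$ is obtained by adding to each $m_\mu$ an independent centered Gaussian of variance $T/N$. If $\Xi$ is the $N\times p$ matrix of patterns, the density of $x$ is proportional to $e^{-\beta N\Phi_N(x)}$, where
\begin{equation}
\Phi_N(x)=\frac{|x|^2}2-\frac1N\sum_i\psi\big(h_i+(\Xi x)_i\big).
\end{equation}
Since $\max_\mu|x_\mu-m_\mu|\to0$ in probability, it suffices to prove the results with $x$ in place of $m$.

An $N\times p$ matrix whose entries are independent signs or standard Gaussians has operator norm at most $C(\sqrt N+\sqrt p)$ with probability tending to one \cite{V}. Let $B_r$ be the centered ball of radius $r$ in $\mathbb R^p$. As $|m|\le\|\Xi\|/\sqrt N$, there is $R\ge1$ for which $\{x\notin B_R\}$ is negligible. The same $R$ can be used for all $a$ and $T$ in a bounded range.

\section{Results and Discussion}

The first result holds at every level of frustration.

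\begin{theorem}\label{t1}
Let $a>0$, $T>0$, $\Delta\ge0$ and $D\in\mathbb R$. Define $m_*>0$ by
\begin{equation}
m_*^2=3\max(T,\Delta)^3\,\frac{\omega}{1+\omega},\qquad\omega=\min(\sqrt a,1).
\end{equation}
For any $0<t_1<t_2<m_*$, the event that some $|m_\mu|$ lies in $[t_1,t_2]$ is negligible. The same holds for spins $S_i=\pm1$.
\end{theorem}

Since $m_*$ is positive and continuous in the parameters, the magnetization cannot grow continuously from zero along any path with $a,T>0$. This is so whether the neighboring phase is a paramagnet or a spin glass. When $\Delta>0$, the bound stays positive as $T\to0$.

The mechanism is a comparison with a Gaussian pattern. An overlap $t$ with such a pattern costs a free energy of at least $\omega t^2/[2(1+\omega)]$ per spin. A random sign has the same first three moments as a Gaussian, so a binary pattern can recover only an amount of order $t^4$. For small $t$ the cost dominates.

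For spin 1/2 without RF, the order $a^{1/4}$ cannot be improved, since the FE region of Ref.~\cite{BG} contains points where the magnetization has this order. Nevertheless, the RF changes the exponent. Let $u_+=\max(u,0)$ and
\begin{equation}
\ell=\min\left\{(a/u_+^2)^{1/6},\ a^{1/10}\right\}.
\label{ell}
\end{equation}
In particular, $\ell=a^{1/10}$ whenever $u\le a^{1/5}$, which includes the tricritical region $|u|\le a^{1/5}$.

\begin{theorem}\label{t2}
Let $K$ be a compact set of parameters $(T,d,\Delta)$ with $T>0$ and $\Delta>0$. There are positive constants $a_0,c,C,L$, depending only on $K$, such that the following hold on $K$ for $0<a\le a_0$.

(i) For every $\delta>0$, the event $\{\delta\le M\le c\ell\}$ is negligible.

(ii) If $u\ge0$ and $L\sqrt a/\ell\le\tau\le2L\sqrt a/\ell$, then $c\ell\le M\le C\ell$ outside a negligible event.
\end{theorem}

Part (i) gives a gap of order at least $a^{1/6}$ on the whole of $K$. Part (ii) supplies the matching examples, and its hypotheses can be met as follows. Fix $T,\Delta>0$. For $d\le0$ one has $u>0$, by Eqs.~(\ref{psi3}) and (\ref{ibp}) below. For large $d$ one has $u<0$, because $e^{\beta d}\E\psi^{(4)}(h)\to2\beta^3\E\cosh\beta h$. Hence $u=0$ also occurs. Moreover, dividing $(T,d,\Delta)$ by a number $J>0$ multiplies $1+\tau$ by $J$ and $u$ by $J^3$. Thus ordinary critical and tricritical points both exist, and near either of them $\tau$ can be tuned into the stated window without changing the sign of $u$. Both exponents in Eq.~(\ref{ell}) are therefore attained.

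Near an ordinary critical point the constants can be computed as well. Let $\lambda_c\simeq0.2331$ be the only root in $(0,1)$ of
\begin{equation}
2\lambda^3-6\lambda^2-3\lambda+1=0,
\label{cubic}
\end{equation}
and define
\begin{equation}
\rho_c^3=\frac{1+2\lambda_c}{6\lambda_c(1-\lambda_c^2)},\qquad
\theta_c=3\rho_c^2-\frac1{\rho_c}\simeq2.247 .
\label{thetac}
\end{equation}
For $\theta\ge\theta_c$, let $\hat m(\theta)$ be the largest solution of $\hat m^2+3/(4\hat m^4)=\theta$.

\begin{theorem}\label{t3}
Let $a\to0$, and let $(T,d,\Delta)$ tend to an ordinary critical point with $T,\Delta>0$ in such a way that $\tau/(uqa)^{1/3}\to\theta\in\mathbb R$. Put $\ell_0=(qa/u^2)^{1/6}$.

(i) If $\theta<\theta_c$, then for all sufficiently small $a$ the event $\{M\ge\delta\}$ is negligible for every $\delta>0$.

(ii) If $\theta>\theta_c$ and $\delta>0$, then for all sufficiently small $a$ the event $\{|M/\ell_0-\hat m(\theta)|\ge\delta\}$ is negligible.
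\end{theorem}

To leading order, the FE boundary and the jump across it are thus
\begin{equation}
\tau\simeq2.247\,(uqa)^{1/3},\qquad M\simeq1.440\,(qa/u^2)^{1/6}.
\end{equation}
Below the threshold the magnetization vanishes exactly at fixed small $a$, and not only on the scale $\ell_0$.

The origin of these exponents is simple. The RF polarizes the spins in a direction unrelated to the patterns. This polarization has a vanishing overlap with each pattern, but the $p$ overlaps together form a vector of length $\sqrt{qa}$, which acts on $x$ as a field. Balancing it against the Landau terms gives $u\ell^3+\ell^5\sim\sqrt a$ for $u\ge0$. A similar balance gives the $N^{-1/6}$ critical fluctuations of the Curie-Weiss model in an RF \cite{AP}. Here the effect survives the thermodynamic limit because $p$ is proportional to $N$.

\section{Conclusion}

The discontinuous onset of Mattis order, found numerically in Ref.~\cite{Morais} for selected parameters, is the only possibility when $a>0$ and $T>0$. At low frustration and with a nonzero RF, the smallest nonzero magnetization has order $a^{1/6}$ near ordinary critical points and $a^{1/10}$ in the tricritical region. Near ordinary critical points the RF also makes the FE phase more sensitive to frustration, since its boundary moves by order $a^{1/3}$ in $\tau$.

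These results concern equilibrium states at positive temperature. They do not describe metastable retrieval, and they do not decide whether the phase with $M=0$ breaks replica symmetry. The range of $a$ in Theorems \ref{t2} and \ref{t3} has not been made explicit.

\appendix

\section{Comparison with Gaussian patterns}

For an $N\times p$ matrix $A$ and a nonrandom Borel set $B\subset B_R$ of positive volume, let
\begin{equation}
P(B;A)=\frac TN\ln\int_B\exp\Big[\beta\sum_i\psi\big(h_i+(Ax)_i\big)-\frac{\beta N}2|x|^2\Big]dx,
\end{equation}
and $\bar P=\E P$. Writing each $e^{\beta\psi}$ as a sum over $S_i$ defines a joint Gibbs average $\langle\cdot\rangle$ over $S$ and $x\in B$. The proof of Theorem \ref{t1} uses only $|S_i|\le1$, so it includes spins $\pm1$.

The function $P$ is convex in $(A,h)$, with Euclidean Lipschitz constant at most $(R+1)/\sqrt N$. Convex Lipschitz functions of independent signs, and Lipschitz functions of independent Gaussians, have sub-Gaussian tails on the scale of their Lipschitz constant \cite{V}. Applying these two facts in turn gives
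\begin{equation}
\Pr(|P-\bar P|>s)\le Ce^{-cNs^2}
\label{conc}
\end{equation}
whenever the entries of $A$ are independent signs or standard Gaussians.

\begin{lemma}\label{l1}
Let $\gamma\le1$, and suppose that $|x_\mu|\le\gamma$ on $B$ for all $\mu\in I$. Replacing the sign columns indexed by $I$ with Gaussian columns changes $\bar P(B;A)$ by at most $C\gamma$, where $C$ depends only on $\beta$ and $R$.
\end{lemma}

\begin{pf}
Interpolate each of these entries as $\sqrt s\,\xi+\sqrt{1-s}\,z$. Use $\E zF(z)=\E F'(z)$ and $\E\xi F(\xi)=\frac12\int_{-1}^1F'$. The second derivatives cancel, leaving
\[
\Big|\frac{d\bar P}{ds}\Big|\le\frac12\sum_i\sum_{\mu\in I}\E\sup\Big|\frac{\partial^3P}{\partial A_{i\mu}^3}\Big| ,
\]
where the supremum is over changes of at most $2$ in the single entry $A_{i\mu}$. The third derivative is $\beta^2/N$ times the third cumulant of $x_\mu S_i$, and this cumulant is at most $2\gamma\langle x_\mu^2\rangle$ in absolute value. Changing the entry multiplies the Gibbs density by at most $e^{4\beta\gamma}$. Since $\sum_\mu x_\mu^2\le R^2$, the right side is at most $\beta^2e^{4\beta}R^2\gamma$.
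\end{pf}

Fix $r\le R$, $0<t_1<t_2$ and a small $\gamma>0$. Put $l=\lceil R^2/\gamma^2\rceil+1$ and
\[
B(t)=\{x\in B_r:\ t\le x_1\le t+\gamma,\ |x_\mu|\le\gamma\text{ for all }\mu>l\}.
\]
At most $R^2/\gamma^2$ coordinates of a point of $B_R$ exceed $\gamma$ in absolute value. Therefore the set
\begin{equation}
U=\{x\in B_r:\ |x_\mu|\in[t_1,t_2]\text{ for some }\mu\}
\end{equation}
is covered by $O(p^l)$ images, under signed permutations of the coordinates, of finitely many sets $B(t)$ with $t\in[t_1,t_2]$. Sets of zero volume can be ignored.

Let $\Xi'$ be $\Xi$ with the columns $\mu>l$ made Gaussian. Let $\Gamma$ be $\Xi'$ with the first column also made Gaussian. The $n=p-l+1$ Gaussian columns of $\Gamma$ form a block $G$. Define the gain and the cost by
\begin{equation}
\mathcal G_t=\bar P(B(t);\Xi')-\bar P(B(t);\Gamma),\qquad
\mathcal C_t=\bar P(B_R;\Gamma)-\bar P(B(t);\Gamma).
\end{equation}

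For the matrix $\Gamma$, the disorder-averaged Gibbs law on $B_R$ is invariant under rotations of the $n$ coordinates belonging to $G$. These coordinates are thus all at most $\gamma$ in absolute value, with probability tending to one. Imposing this restriction changes $P(B_R;\Gamma)$ by $o(1)$ in probability, and also in mean by Eq.~(\ref{conc}). Lemma \ref{l1} then gives $\bar P(B_R;\Gamma)\le\bar P(B_R;\Xi)+C\gamma+o(1)$. Applying the lemma to $B(t)$ as well,
\begin{equation}
\bar P(B(t);\Xi)-\bar P(B_R;\Xi)\le\mathcal G_t-\mathcal C_t+C\gamma+o(1).
\label{reduce}
\end{equation}

The Gibbs probability of $B(t)$ is at most $\exp\{\beta N[P(B(t);\Xi)-P(B_R;\Xi)]\}$. If the right side of Eq.~(\ref{reduce}) has a negative upper limit, the average of this probability is exponentially small by Eq.~(\ref{conc}). By symmetry the same is true for each image of $B(t)$. This yields the following criterion.
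\begin{quote}
($*$) The set $U$ is negligible if there is $b_0>0$, independent of $\gamma$, such that $\limsup_N(\mathcal G_t-\mathcal C_t)\le-b_0+2\gamma$ for all $t\in[t_1,t_2]$ and all small $\gamma$.
\end{quote}
In parts (b) of the next two lemmas, the parameters lie in the set $K$ of Theorem \ref{t2}, $a\le1$, and the constants depend only on $K$.

\begin{lemma}\label{l2}
(a) $\mathcal G_t\le t^4/[6\max(T,\Delta)^3]+2\gamma$.

(b) If $t\le r\le1$, then $\mathcal G_t\le t^4(u/2+Cr^2)+2\gamma$.
\end{lemma}

\begin{pf}
Replace $A_{i1}x_1$ with $A_{i1}t$ inside every $\psi$. This changes each of the two terms of $\mathcal G_t$ by at most $\gamma$. Now make the first column Gaussian one entry at a time. At step $i$, let $\varphi(y)$ be the value of $N\bar P$ when $A_{i1}t$ is replaced with the number $y$. It suffices to bound $\E\varphi(t\xi)-\E\varphi(tz)$ at each step.

(a) Only the even part of $\varphi$ contributes. Write it as $\varphi_e(y)=\Psi(y^2)$. Then $\Psi''(y^2)=(4y)^{-1}\int_0^1s\,\varphi_e'''(sy)\,ds$, so that $|\Psi''|\le\sup|\varphi^{(4)}|/12$. Expanding $\Psi$ around $t^2$ and using ${\rm Var}(z^2)=2$ gives
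\[
|\E\varphi(t\xi)-\E\varphi(tz)|\le\frac{t^4}{12}\sup|\varphi^{(4)}| .
\]
The derivative $\varphi^{(4)}$ is $\beta^3$ times the averaged fourth cumulant of $S_i$. If a variable in $[-1,1]$ has variance $V$, its fourth central moment lies between $V^2$ and $4V$. Its fourth cumulant is therefore in $[-2V^2,4V-3V^2]\subset[-2,2]$, and $|\varphi^{(4)}|\le2/T^3$. When $\Delta>0$, the average over $h_i$ also makes $\varphi$ the Gaussian convolution of a 1-Lipschitz function. Three integrations by parts give $|\varphi^{(4)}|\le\Delta^{-3}\E|z^3-3z|\le2/\Delta^3$.

(b) The sixth derivative of $\varphi$ is bounded, so
\[
\E\varphi(t\xi)-\E\varphi(tz)=-\frac{t^4}{12}\varphi^{(4)}(0)+O(t^6).
\]
At $y=0$ the values $S_i=0,\pm1$ have relative weights $1$ and $e^{-\beta d\pm\beta h_i}Y_\pm$, with
\[
Y_\pm=\Big\langle\exp\Big(\pm\beta\sum_{\mu\ge2}A_{i\mu}x_\mu\Big)\Big\rangle_i .
\]
Here $\langle\cdot\rangle_i$ is the Gibbs average on $B(t)$ with site $i$ removed, which is independent of $h_i$ and of row $i$. Since $|x|\le r$, one has $1\le\E Y_\pm\le e^{\beta^2r^2/2}$ and $\E Y_\pm^2\le e^{2\beta^2r^2}$. Hence $\E(Y_\pm-1)$ and $\E(Y_\pm-1)^2$ are $O(r^2)$.

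The fourth cumulant of $S_i$ is a bounded function of $(Y_+,Y_-)$. Its first and second derivatives are bounded on $[1/2,3/2]^2$, uniformly in $h_i$. It therefore differs from its linearization at $(1,1)$ by at most $C\sum_\pm(Y_\pm-1)^2$, for all positive $Y_\pm$. Averaging, and using the independence of $Y_\pm$ from $h_i$, gives $\varphi^{(4)}(0)=\E\psi^{(4)}(h)+O(r^2)=-6u+O(r^2)$.
\end{pf}

\begin{lemma}\label{l3}
(a) $\liminf_N\mathcal C_t\ge\omega t^2/[2(1+\omega)]$.

(b) There are $r_0,c>0$ such that $\liminf_N\mathcal C_t\ge c\sqrt a\,t^2/r$ whenever $r\le r_0$.
\end{lemma}

\begin{pf}
(a) Take $0<\kappa<\omega$, and let $\Gamma_\kappa$ be $\Gamma$ with its first column multiplied by $\sqrt{1+\kappa}$. The substitution $x_1\to x_1/\sqrt{1+\kappa}$ maps $B(t)$ into $B_R$, and gives
\begin{equation}
P(B_R;\Gamma_\kappa)\ge P(B(t);\Gamma)+\frac{\kappa t^2}{2(1+\kappa)}-O(1/N).
\label{spike}
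\end{equation}
It remains to show that the multiplication does not change $\bar P(B_R;\cdot)$ in the limit.

The function $P(B_R;\cdot)$ is invariant under $G\to GO$ for orthogonal $O$. In computing $\bar P(B_R;\Gamma_\kappa)$ one may therefore draw a uniform unit vector $e\in\mathbb R^n$, and then draw the rows of $G$ independently with covariance $I+\kappa ee^{\sf T}$. Let $\Lambda$ be the density of this law of $G$ relative to the standard Gaussian law. As in Ref.~\cite{PWBM}, a Gaussian integral gives
\[
\E\Lambda^2=\E\left[1-\kappa^2(e\cdot e')^2\right]^{-N/2},
\]
where $e'$ is an independent copy of $e$. The density of $y=e\cdot e'$ is at most $\sqrt n\,(1-y^2)^{(n-3)/2}$. Since $\kappa<1$, one has $1-\kappa^2y^2\ge(1-y^2)^{\kappa^2}$. Since $\kappa^2<a$, one has $\kappa^2N\le n-3$ for large $N$. Thus $\E\Lambda^2\le2\sqrt n$. The Cauchy-Schwarz inequality and Eq.~(\ref{conc}) now give
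\[
|\bar P(B_R;\Gamma_\kappa)-\bar P(B_R;\Gamma)|\le\left[\E\Lambda^2\ {\rm Var}\,P(B_R;\Gamma)\right]^{1/2}=O(N^{-1/4}).
\]
Average Eq.~(\ref{spike}), let $N\to\infty$, and then let $\kappa\uparrow\omega$.

(b) Let $w_i={\rm sgn}\,h_i$, and let $\Gamma^\vartheta$ be $\Gamma$ with $\vartheta w$ added to its first column, where $\vartheta>0$. Put $b=\frac12\min_K\E|\psi'(h)|>0$. If $r_0$ is small, then with probability tending to one, for all $x\in B_r$,
\[
\frac1N\sum_iw_i\psi'\big(h_i+(\Gamma x)_i\big)\ge\frac1N\sum_i|\psi'(h_i)|-\frac{\beta r\|\Gamma\|}{\sqrt N}\ge b .
\]
On this event the convexity of $\psi$ gives $P(B(t);\Gamma^\vartheta)\ge P(B(t);\Gamma)+\vartheta tb$. Outside it the difference is still at least $-\vartheta r$. Consequently
\begin{equation}
\bar P(B_r;\Gamma^\vartheta)\ge\bar P(B(t);\Gamma)+\vartheta tb-o(1).
\label{tilt}
\end{equation}

Given the fields, write $G=w\zeta^{\sf T}+G^\perp$ with $\zeta=G^{\sf T}w/N$. The vector $\zeta$ is Gaussian with covariance $I/N$ and is independent of $G^\perp$. By rotation invariance, the average of $P(B_r;\Gamma)$ over $G^\perp$ depends on $\zeta$ only through $|\zeta|$. This dependence is $r$-Lipschitz, because $|\psi'|\le1$. Passing to $\Gamma^\vartheta$ adds $\vartheta$ to $\zeta_1$. The resulting change of $|\zeta|$ converges in mean to $\sqrt{a+\vartheta^2}-\sqrt a\le\vartheta^2/(2\sqrt a)$. Therefore
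\[
\bar P(B_r;\Gamma^\vartheta)\le\bar P(B_R;\Gamma)+\frac{r\vartheta^2}{2\sqrt a}+o(1).
\]
Combining this with Eq.~(\ref{tilt}) at $\vartheta=\sqrt a\,tb/r$ proves the claim with $c=b^2/2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{t1}]
Take $r=R$. Parts (a) of Lemmas \ref{l2} and \ref{l3} give, for $t\in[t_1,t_2]$,
\[
\limsup_N(\mathcal G_t-\mathcal C_t)\le-\frac{t_1^2(m_*^2-t_2^2)}{6\max(T,\Delta)^3}+2\gamma .
\]
Criterion ($*$) applies.
\end{pf}

\section{The low frustration regime}

In this appendix the parameters lie in $K$, $a$ is small, and the constants depend only on $K$. Let $X=\sum_\mu\xi^\mu x_\mu$, where the $\xi^\mu$ are fresh independent signs. Expectations of functions of $X$ are taken over these signs at fixed $x$. Then $\E\Phi_N(x)=\E f(X)$ for nonrandom $x$. Write
\[
\sigma=|x|,\qquad\|x\|_\infty=\max_\mu|x_\mu|,\qquad g=f-\min f,\qquad\varepsilon^2=a\ln(3/a).
\]
From Eq.~(\ref{ell}), for small $a$,
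\begin{equation}
\sqrt a\le u_+\ell^3+\ell^5\le2\sqrt a,\qquad\varepsilon\ell\le\sqrt a,\qquad\varepsilon^2\le\sqrt a\,\ell .
\label{scales}
\end{equation}
The first lemma excludes multicritical points beyond the tricritical ones. It is an instance of the classical fact that Gaussian smoothing does not create sign changes.

\begin{lemma}\label{l4}
If $u=0$, then $v>0$. If $u\ge0$, then $f'''(y)>0$ for all $y>0$.
\end{lemma}

\begin{pf}
With $W=2e^{-\beta d}$,
\begin{equation}
\psi'''(y)=\beta^2W\sinh\beta y\ \frac{1-2W^2-W\cosh\beta y}{(1+W\cosh\beta y)^3}.
\label{psi3}
\end{equation}
Thus there is $y_0\ge0$ such that $y\psi'''(y)$ is positive for $0<|y|<y_0$ and negative for $|y|>y_0$. Gaussian integration by parts gives
\begin{equation}
\E[h\psi'''(h)]=-6\Delta^2u,\qquad\E[h^3\psi'''(h)]=-120\Delta^6v-18\Delta^4u .
\label{ibp}
\end{equation}
Suppose $u\ge0$. If $k$ is even, nonnegative, of at most exponential growth and strictly increasing on $(0,\infty)$, then
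\[
\E[h\psi'''(h)k(h)]<k(y_0)\,\E[h\psi'''(h)]\le0 .
\]
The choice $k(h)=h^2$ proves the first claim. The choice $k(h)=\sinh(hy/\Delta^2)/h$ proves the second, because
\[
f'''(y)=-e^{-y^2/(2\Delta^2)}\,\E[\psi'''(h)\sinh(hy/\Delta^2)].
\]
\end{pf}

\begin{lemma}\label{l5}
There are $\delta_0,c>0$ such that the following hold for $x\in B_R$.

(a) If $\|x\|_\infty\le\delta_0\sigma$, then $\E g(X)\ge c(|u|\sigma^4+\sigma^6)$.

(b) If $u\ge0$, then $\E g(X)\ge g(0)-\tau\sigma^2/2+c(u\sigma^4+\sigma^6)$.
\end{lemma}

\begin{pf}
(a) When $\|x\|_\infty/\sigma\to0$, the variable $X/\sigma$ converges in law to $z$. By compactness and Fatou's lemma, there is thus $\delta_0>0$ such that $\E|Q(X/\sigma)|$ is at least a fixed multiple of the largest absolute coefficient of $Q$, for all polynomials $Q$ of degree at most six. Since $g\ge0$, Taylor's formula and $\E X^8\le105\sigma^8$ give
\[
\E g(X)\ge c(|u|\sigma^4+|v|\sigma^6)-C\sigma^8 .
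\]
By Lemma \ref{l4}, $|u|+|v|$ is bounded away from zero on $K$. This proves (a) for $\sigma$ below some constant $\sigma_0>0$. For $\sigma\in[\sigma_0,R]$ one has $\E g(\sigma z)>0$. The same compactness argument, with a smaller $\delta_0$ if necessary, then bounds $\E g(X)$ below by a positive constant.

(b) Let $k(y)=f(y)-f(0)+\tau y^2/2$. By Lemma \ref{l4}, $k$ is positive and $k'(y)/y$ is increasing for $y>0$. Hence $k(\sqrt s)$ is convex in $s$, and $\E k(X)\ge k(\sigma)$. Near zero, $k(\sigma)=u\sigma^4/4+v\sigma^6/6+O(\sigma^8)$, and $v$ is bounded below by a positive constant when $u$ is small. So $k(\sigma)\ge c(u\sigma^4+\sigma^6)$ near zero, and on all of $[0,R]$ by compactness.
\end{pf}

The field produced by the RF in the space of overlaps is
\[
\eta_\mu=\frac1N\sum_i\xi_i^\mu\psi'(h_i).
\]
Given the $h_i$, its components are independent and sub-Gaussian, with variance $(q+o(1))/N$. Therefore $|\eta|^2\to qa$ and $\|\eta\|_\infty\to0$ in probability.

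\begin{lemma}\label{l6}
With probability tending to one, for all $x\in B_R$,
\begin{equation}
|\Phi_N(x)-\E f(X)+\eta\cdot x|\le C(\varepsilon\sigma^2+a).
\label{unif}
\end{equation}
Moreover, outside a negligible event,
\begin{align}
\Phi_N(x)&\le\min\Phi_N+C\varepsilon^2,\label{laplace}\\
\E g(X)&\le C(\sqrt a\,\sigma+\varepsilon\sigma^2+\varepsilon^2).\label{apriori}
\end{align}
\end{lemma}

\begin{pf}
Let $\psi_2(h,y)=\psi(h+y)-\psi(h)-\psi'(h)y$. This function is 2-Lipschitz in $y$ and lies in $[0,\beta y^2/2]$. Apart from a term which is independent of $x$ and tends to zero, the left side of Eq.~(\ref{unif}) is the deviation of $N^{-1}\sum_i\psi_2(h_i,(\Xi x)_i)$ from its mean.

For fixed $x\in B_r$, the summands are independent with subexponential norm at most $Cr^2$. By Bernstein's inequality \cite{V}, a deviation larger than $sr^2$ has probability at most $2e^{-cN\min(s,s^2)}$. The ball $B_r$ has a net of mesh $ar$ with at most $(3/a)^p\le e^{N\varepsilon^2}$ points. Take $s$ to be a large multiple of $\varepsilon$ on the net, and use $\|\Xi\|\le C\sqrt N$ between net points. The deviation is then at most $C(\varepsilon r^2+ar)$ on all of $B_r$. Applying this to dyadic radii between $\sqrt a$ and $R$ proves Eq.~(\ref{unif}).

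The Hessian of $\Phi_N$ is at most the identity. Expanding around a global minimum gives
\[
\int e^{-\beta N\Phi_N}dx\ge e^{-\beta N\min\Phi_N}(2\pi T/N)^{p/2},
\]
while the volume of $B_R$ is at most $(2\pi eR^2/p)^{p/2}$. The ratio of these two volume factors is at most $e^{CN\varepsilon^2}$, which proves Eq.~(\ref{laplace}).

Finally, apply the law of large numbers at the point $(y,0,\dots,0)$, where $y$ minimizes $f$. It gives $\min\Phi_N\le\min f+o(1)$. Together with Eqs.~(\ref{unif}) and (\ref{laplace}), this proves Eq.~(\ref{apriori}).
\end{pf}

\begin{pf}[Proof of Theorem \ref{t2}]
It suffices to consider $x\in B_R$ satisfying Eq.~(\ref{apriori}).

(i) Suppose that $\|x\|_\infty\le\delta_0\ell$ and $\sigma\ge\ell$. Lemma \ref{l5}(a) and Eq.~(\ref{apriori}) first give $\sigma^6\le C\varepsilon$, so that $\varepsilon\sigma\le\sqrt a$ for small $a$. Used again, together with Eq.~(\ref{scales}), they give $u_+\sigma^3+\sigma^5\le C\sqrt a$. Hence there is a constant $C_1\ge1$ such that
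\begin{equation}
\|x\|_\infty\le\delta_0\ell\quad\Longrightarrow\quad\sigma\le C_1\ell .
\label{diffuse}
\end{equation}
Take $r=C_1\ell$ in Appendix A. Then $u_++r^2\le C\sqrt a/r^3$, and parts (b) of Lemmas \ref{l2} and \ref{l3} give, for $t\le r$,
\[
\limsup_N(\mathcal G_t-\mathcal C_t)\le\frac{\sqrt a\,t^2}{r}\Big(C\frac{t^2}{r^2}-c\Big)+2\gamma .
\]
For a small constant $c_1\le\min(\delta_0,1)$, criterion ($*$) therefore applies to every interval $[\delta,c_1\ell]$ with $\delta>0$. In view of Eq.~(\ref{diffuse}), the event $\{\delta\le\|x\|_\infty\le c_1\ell\}$ is negligible.

(ii) Suppose that $u\ge0$ and $\tau\le2L\sqrt a/\ell$, with $L\ge1$. If $\sigma\ge\ell$, then Lemma \ref{l5}(b) and Eqs.~(\ref{scales}) and (\ref{apriori}) give
\[
u\sigma^2+\sigma^4\le CL\sqrt a/\ell\le CL(u\ell^2+\ell^4).
\]
Thus in all cases
\begin{equation}
\|x\|_\infty\le\sigma\le C\sqrt L\,\ell .
\label{upper}
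\end{equation}
Now suppose also that $\tau\ge L\sqrt a/\ell$ and $\|x\|_\infty\le\delta_0\ell$. Equations (\ref{apriori}) and (\ref{diffuse}) give $\E g(X)\le C\sqrt a\,\ell$. On the other hand,
\[
g(0)\ge f(0)-f(2C_1\ell)\ge2\tau C_1^2\ell^2-C\sqrt a\,\ell .
\]
Lemma \ref{l5}(b) and $\sigma\le C_1\ell$ then give $\E g(X)\ge(\frac32LC_1^2-C)\sqrt a\,\ell$. None of these constants depends on $L$, so the two bounds contradict each other when $L$ is large. Hence $\|x\|_\infty>\delta_0\ell$ outside a negligible event.
\end{pf}

\begin{pf}[Proof of Theorem \ref{t3}]
Let $K$ be a small compact neighborhood of the critical point. On it $\ell$ and $\ell_0$ are comparable, so by Eq.~(\ref{upper}) the vector $y=x/\ell_0$ is bounded outside a negligible event. Note that $u\ell_0^3=\sqrt{qa}$ and $\tau/(u\ell_0^2)\to\theta$. The errors $\varepsilon\ell_0^2$, $\varepsilon^2$ and $\ell_0^6$ are all $o(\ell_0^4)$. Here and below, $o(\cdot)$ refers to $N\to\infty$ followed by $a\to0$.

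Divide Eqs.~(\ref{unif}) and (\ref{laplace}) by $u\ell_0^4$, and use $\E X^4=3|x|^4-2\sum_\mu x_\mu^4$. It follows that, up to $o(1)$, $y$ minimizes
\[
\mathcal F(y)=-\frac\theta2|y|^2+\frac34|y|^4-\frac12\sum_\mu y_\mu^4-\frac{\eta\cdot y}{|\eta|}
\]
over any fixed, sufficiently large ball. For $s,\rho\ge0$, define
\[
F(s,\rho)=-\frac\theta2(s^2+\rho^2)+\frac14(s^4+6s^2\rho^2+3\rho^4)-\rho .
\]
Since $\|\eta\|_\infty/|\eta|\to0$, the value of $\mathcal F$ at $(s,0,\dots,0)+\rho\eta/|\eta|$ is $F(s,\rho)+o(1)$.

Conversely, fix $\gamma>0$. Let $s$ be the Euclidean norm of the coordinates of $y$ with $|y_\mu|>\gamma$, and let $\rho$ be the norm of the others. The former are bounded in number, so $\eta\cdot y/|\eta|\le\rho+o(1)$. Also $\sum_\mu y_\mu^4\le\|y\|_\infty^2s^2+\gamma^2\rho^2$. Therefore
\[
\mathcal F(y)\ge F(s,\rho)+\frac{s^2}2\left(s^2-\|y\|_\infty^2\right)-C\gamma^2-o(1).
\]
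Either $s\ge\|y\|_\infty$, or $s=0$ and $\|y\|_\infty\le\gamma$. For small $\gamma$ and $a$, it follows that $(s,\rho)$ is as close as desired to a global minimizer of $F$, and that $\|y\|_\infty$ is as close as desired to $s$.

It remains to minimize $F$. A minimizer has $\rho>0$, because $\partial_\rho F=-1$ at $\rho=0$. If $s=0$, then $\rho=\rho_0$ is the only positive solution of $3\rho_0^2-1/\rho_0=\theta$. If $s>0$, stationarity gives $\rho=\rho_1=1/(2s^2)$ and $\theta=s^2+3/(4s^4)$. The Hessian determinant there is $4s^2(s^2-6\rho_1^2)$. It is nonnegative only if $s^6\ge3/2$, which selects the largest solution $s$. The two candidate values are
\[
F_0=-\frac34\rho_0^4-\frac{\rho_0}2,\qquad
F_1=-\frac{\theta^2}4+\frac32\rho_1^4-\frac{\rho_1}2 .
\]
Put $\lambda=\rho_1/\rho_0$. The two expressions for $\theta$ give $\lambda\in(0,1)$ and $\rho_0^3=(1+2\lambda)/[6\lambda(1-\lambda^2)]$. Substitution yields
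\[
F_0-F_1=\frac{3\rho_0^4(1-\lambda)^2(1+\lambda)}{2(1+2\lambda)^2}\left(2\lambda^3-6\lambda^2-3\lambda+1\right).
\]
As $\theta$ grows, $\rho_0$ increases and $\rho_1$ decreases, so $\lambda$ decreases to zero. At the start of the branch, where $s^6=3/2$, one has $\rho_0<1$ and $\lambda>0.43>\lambda_c$. The cubic is strictly decreasing on $(0,1)$. Hence $F_0-F_1$ changes sign exactly once, at the value $\theta_c$ given by Eqs.~(\ref{cubic}) and (\ref{thetac}).

For $\theta>\theta_c$ the unique minimizer has $s=\hat m(\theta)$, which proves (ii). At the threshold, $\hat m(\theta_c)=(2\lambda_c\rho_c)^{-1/2}\simeq1.440$. For $\theta<\theta_c$ the unique minimizer has $s=0$. For small $a$, the event $\{M>c\ell\}$ is then negligible, where $c$ is the constant of Theorem \ref{t2}. Part (i) of that theorem excludes the remaining positive values of $M$, which proves (i).
\end{pf}

\end{document}
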